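# Common Information in Logically Constrained Decoupled Teams: One Exponential per Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—Teams of autonomous agents are often required to maximize a reward while all members meet their temporal logic specifications with a prescribed probability. Kalagarla et al. showed that, under a conjunction of local finite linear temporal logic ($\mathrm{LTL}_f$) specifications, each agent can discard most of its private history. Their reduction keeps the common information in full. We determine how far the common information can be reduced when the team is *decoupled*: rewards add, and the agents interact only through the joint constraint and an uncontrolled environment with $s$ states. Let $D$ be the worst-case number of bits per step that the agents must be told about one another to come within $\epsilon$ of both the optimal reward and the probability threshold, with shared randomness allowed. For a constant horizon $\tau\ge2$ and $\epsilon\le2^{-20}$, we prove that $D$ is a tower of twos of height $\tau+\log^*(s/\epsilon)$, up to an additive error of 6 in the height. For a geometric horizon with fixed discount factor $\gamma$ and fixed $s$, the height is asymptotic to $\log(1/\epsilon)/\log(1/\gamma)$ as $\epsilon\to0$. The upper bound is independent of the number of agents and of the sizes of their models and formulas. The lower bound holds for two fully observed agents with large state spaces and safety specifications.

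## I. Introduction

Temporal logic expresses what an autonomous system must accomplish, while a reward expresses how well it performs. Kalagarla, Kartik, Shen, Jain, Nayyar and Nuzzo [1] combine the two by maximizing expected reward subject to a lower bound on the probability of satisfying an $\mathrm{LTL}_f$ formula [2]. For teams, they single out conjunctions of local specifications. They show that the private history of an agent can then be replaced by its current local state and automaton state [1, Lemma 3]. The reduced control laws still depend on the entire history of the shared state and of every agent's actions. In this paper, we ask how much of that history is needed.

Consider a fleet of warehouse robots working in separate aisles. Each robot pays for its own energy, and an order ships only if every robot completes its task. The robots never meet, but they benefit from knowing about each other. If one robot is likely to fail, the others should stop paying for caution.

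Since the other robots matter only through the event that they all succeed, one might expect that announcing the probability of this event to a few digits is enough. It is not. When a robot decides which options to keep open, it must know what it will later learn about that probability. One step earlier, it must know what it will learn about what it will learn. We show that, in the worst case, each such layer costs one exponential, and that no number of robots makes the cost larger.

Our contributions concern decoupled teams with an exogenous horizon. (i) We construct policies in which the agents learn about each other only through the bitwise OR of their reports. These policies attain at least the optimal reward and violate the constraint by at most $\epsilon$. The length of the reports is independent of the number of agents and of their individual models. (ii) We construct two-agent examples in which even a fully informed coordinator must broadcast a tower-type number of bits. (iii) We show that the heights of the two towers agree up to an additive constant for constant horizons and small $\epsilon$, and asymptotically for geometric horizons. These results describe a worst-case limit on information reduction, and the policies in (i) are not meant for practical use.

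## II. Related Work

The closest work is [1], whose team model and constrained problem we adopt. It builds on the common information approach [3] and on the control-sharing model [4]. Approximate compression of common and private information is studied in [5], and under constraints in [6]. These works bound the loss in terms of the quality of a given compression. Liu and Zhang [7] construct compressions under observability assumptions, with sizes that depend on the model. We instead ask for the smallest size that works for every decoupled team.

Joint chance constraints are commonly handled by allocating risk through Boole's inequality [8], [9], which is conservative. Mean-field subsampling [10] limits communication in large teams of homogeneous agents. Our agents may all differ, and we compare against the optimal policy that uses all common information.

Our measure of information is a dynamic version of the coordination complexity of Cummings et al. [11]. For static separable convex programs, they show that broadcasting rounded prices suffices. Gensbittel, Pęski and Renault [12] show that information structures of zero-sum games are not totally bounded in the value-based distance, because high-order beliefs remain relevant. Our lower bound shows a related effect across time in a cooperative problem. We know of no earlier tower-type bound, upper or lower, on the information required by a joint chance constraint.

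Several tools are borrowed. Replacing a distribution by a small sample is as in [13]. Revising a solution one block at a time against such samples is the technique of [14]. Estimating aggregates from an OR of random bits goes back to [15]. The lower bound iterates the polynomial set systems of [16], and its last step resembles a quadratic scoring rule [17]. The use of codes to obtain exponentially large packings of probability measures appears in [18, Appendix D].

## III. Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify subsets of $[n]$ with bit vectors, so that union is bitwise OR. Let $\exp^{(0)}(x)=x$, $\exp^{(k+1)}(x)=2^{\exp^{(k)}(x)}$ and $\mathrm{tow}(k)=\exp^{(k)}(1)$. The least $k$ with $\mathrm{tow}(k)\ge x$ is denoted by $\log^*x$.

We use Hoeffding's inequality in the following form. The average of $k$ independent random variables with values in an interval of length $a$ deviates from its mean by more than $\rho$ with probability at most $2e^{-2k\rho^2/a^2}$.

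### A. Decoupled Teams

There are $N$ agents, and all state and action spaces are finite. The shared state is $S_t=(E_t,S^1_t,\dots,S^N_t)$, where $E_t$ is the environment and $S^i_t$ is the public state of agent $i$. Agent $i$ also has a private state $S^{\mathrm{loc},i}_t$ and takes an action $U^i_t$. We write $Y^i_t=(S^i_t,S^{\mathrm{loc},i}_t)$. Transitions and rewards may depend on time. The system runs for $t=0,\dots,T$.

**Assumption 1 (Decoupled team).**

1. $E_t$ is an uncontrolled Markov chain with at most $s$ states. The case $s=1$ is allowed.
2. $E_0,Y^1_0,\dots,Y^N_0$ are independent. Given all states and actions through time $t$, the variables $E_{t+1},Y^1_{t+1},\dots,Y^N_{t+1}$ are independent. The law of $E_{t+1}$ depends only on $E_t$, and that of $Y^i_{t+1}$ only on $(E_t,Y^i_t,U^i_t)$.
3. The reward is $\sum_i r^i_t(E_t,Y^i_t,U^i_t)$, with each $r^i_t$ bounded uniformly in $t$.
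4. The specification is $\varphi=\varphi^1\wedge\dots\wedge\varphi^N$, where $\varphi^i$ is an $\mathrm{LTL}_f$ formula over labels of $(E_t,Y^i_t)$.
5. $T$ is independent of everything else and has finite mean.

An $\mathrm{LTL}_f$ formula is either true or false on each finite sequence of labels, and our upper bound uses nothing more. The lower bound uses only $\mathbf G\,\mathit{safe}_i$, which says that agent $i$ is always safe.

### B. Pure and Mixed Policies

The information structure is control sharing. The common information is $C_t=(S_{0:t},U_{0:t-1})$, and a *pure policy* selects $U^i_t$ as a function of $(C_t,S^{\mathrm{loc},i}_{0:t})$. A *mixed policy* $\mu$ is a finitely supported distribution over pure policies, sampled with shared randomness before the run. Its expected total reward is $\mathcal R(\mu)$, and its probability of satisfying $\varphi$ is $\mathbb P_\varphi(\mu)$. Both are linear in $\mu$.

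## IV. Problem Formulation and Solution Strategy

The team problem of [1] is

$$\sup_\mu\ \mathcal R(\mu)\quad\text{s.t.}\quad\mathbb P_\varphi(\mu)\ge1-\delta.\tag{P1}$$

We consider feasible instances and denote the optimal value by $\mathcal R^*$.

A pure policy is a *$D$-bit policy* if it has the form

$$Z_t=\zeta_t(C_t)\in\{0,1\}^D,\qquad U^i_t=\pi^i_t\big(E_{0:t},Y^i_{0:t},U^i_{0:t-1},Z_{0:t}\big).$$

Each agent thus sees its own history and the environment, and learns about its teammates only through $Z_{0:t}$. The policy is an *OR policy* if, in addition,

$$Z_t=\bigvee_{i=1}^N\zeta^i_t\big(E_{0:t},S^i_{0:t},U^i_{0:t-1},Z_{0:t-1}\big).$$

Fix the law of $T$, the number $s$, and $\epsilon\in(0,1)$. Let $D(T,s,\epsilon)$ be the least $D$ such that every feasible instance satisfying Assumption 1 admits a mixture $\mu$ of $D$-bit policies with

$$\mathcal R(\mu)\ge\mathcal R^*-\epsilon,\qquad\mathbb P_\varphi(\mu)\ge1-\delta-\epsilon.\tag{1}$$

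The worst case ranges over $N$, $\delta$, the formulas and the models, so it is not clear in advance that this number is finite.

**Theorem 1 (Size of the common information).**

*(a) If $T=\tau\ge2$ is constant and $\epsilon\le2^{-20}$, then*

$$\tau-6\ \le\ \log^*D(T,s,\epsilon)-\log^*(s/\epsilon)\ \le\ \tau+2 .$$

*(b) Fix $s$ and $\gamma\in(0,1)$, and let $\mathbb P[T\ge t]=\gamma^t$. Then, as $\epsilon\to0$,*

$$\frac{\log(1/\epsilon)}{\log(1/\gamma)}-O(1)\ \le\ \log^*D(T,s,\epsilon)\ \le\ \frac{\log(1/\epsilon)}{\log(1/\gamma)}+\log^*(1/\epsilon)+O(1).$$

Section V gives the upper bounds and Section VI the lower bounds. All proofs are deferred to the appendices.

*Remark 1.* Suppose that $s=1$ and $T$ is constant. Then the reward alone, or the satisfaction probability alone, is maximized with zero bits, since each agent can optimize its own term or factor. The tower arises only when the two are combined.

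*Remark 2.* Some form of decoupling is necessary for a finite bound. If one agent is rewarded for naming the uniformly random public state of another, no fixed $D$ suffices even for $T=0$.

## V. A Coordination Scheme Based on Bitwise OR

We represent the value-to-go of the team approximately as $\mathbb E\,\Phi(B_1\cup\dots\cup B_N)$. Here each agent draws a random set $B_i$ from its own state, and $\Phi$ is non-increasing under inclusion. At the end of the run this representation is exact, since an agent can raise a flag when its specification fails. We show that one step of dynamic programming approximately preserves the representation, at the price of one exponential in its width.

### A. The One-Step Problem

Fix an integer $n\ge32$ and a non-increasing function $\Phi:2^{[n]}\to[0,1]$. Agent $i$ has a finite menu of options. Option $u$ has a cost $c_i(u)\ge0$ and produces a random set $B_i(u)\subseteq[n]$, independently across agents. Every menu contains an option of cost zero. Define

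$$G(u_1,\dots,u_N)=\mathbb E\,\Phi\Big(\bigcup_iB_i(u_i)\Big)-\sum_ic_i(u_i),\qquad G^*=\max G\in[0,1].$$

Let $H=48n^{11}$ and $k=256n^{13}$. An *instruction* $z$ consists of a set $W\subseteq[n]$ and sets $A_{\beta,l}\subseteq[n]$ for $\beta\in[H]$ and $l\in[k]$. The number of instructions is $K=2^{n(1+Hk)}\le2^{n^{28}}$. Given $W$, let

$$y_i(u)=c_i(u)+\mathbb P[B_i(u)\not\subseteq W],\qquad w_i=\min_uy_i(u).$$

An option $u$ is *admissible* if $y_i(u)\le2n^3w_i$. In particular, a minimizer of $y_i$ is admissible.

Each agent is assigned a bucket $h_i\in[H]$. Its *response* $u_i(z,h_i)$ is the admissible option that maximizes

$$-c_i(u)+\frac1k\sum_{l=1}^k\mathbb E\,\Phi\big(W\cup A_{h_i,l}\cup B_i(u)\big),\tag{2}$$

with ties broken in a fixed order. We write $u(z,h)$ for the profile of responses.

**Lemma 1 (Few instructions suffice).** *If the buckets are independent and uniform, then*

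$$\mathbb E_h\max_zG(u(z,h))\ge G^*-4/n .$$

The team can find a good instruction by simulating all of them. Let $\sigma=1/(4n)$ and $\ell=128n^{33}$.

> **Algorithm 1: One step of OR coordination**
>
> 1. Each agent $i$ draws a uniform bucket $h_i$.
> 2. For every instruction $z$ and every $l\in[\ell]$, it independently draws a copy of $B_i(u_i(z,h_i))$ and a *cost bit* that equals 1 with probability $\min\{1,\sigma c_i(u_i(z,h_i))\}$. These draws form its report.
> 3. All agents observe the OR $Z$ of the reports, which consists of sets $\bar B_{z,l}$ and bits $\bar c_{z,l}$. They compute
> $$\hat G(z)=\frac1\ell\sum_{l=1}^\ell\Big(\Phi(\bar B_{z,l})-\frac{\bar c_{z,l}}{\sigma}\Big),\qquad\Psi(Z)=\max\Big\{0,\max_z\hat G(z)\Big\}.$$
> 4. If $\Psi(Z)>0$, each agent plays its response to the first maximizer of $\hat G$. Otherwise, it plays an option of cost zero.

**Lemma 2 (One exponential per step).** *The reports have length at most $2^{n^{29}}/n$. The function $\Psi$ is non-increasing, takes values in $[0,1]$, and depends only on $n$ and $\Phi$. The profile $\hat u$ played by Algorithm 1 satisfies*

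$$\mathbb E\,\Psi(Z)\ge G^*-6/n,\qquad\mathbb E\,G(\hat u)\ge\mathbb E\,\Psi(Z)-2/n.\tag{3}$$

### B. The Constrained Problem

Since $\Psi$ has the same properties as $\Phi$, Lemma 2 can be applied backward in time to the Lagrangian of (P1).

**Theorem 2 (Upper bound).** *Let Assumption 1 hold and let $\mathbb P[T>\tau]\le\epsilon/2$. Let $m$ be the number of times $t\le\tau$ with $\mathbb P[T=t]>0$, and let $n\ge\max\{32,\,sm,\,18/\epsilon\}$ be an integer. If (P1) is feasible, there is a mixture $\mu$ of at most two OR policies, each using at most $\exp^{(\tau+1)}(n^{30})$ bits, such that*

$$\mathcal R(\mu)\ge\mathcal R^*,\qquad\mathbb P_\varphi(\mu)\ge1-\delta-\epsilon .$$

*Remark 3.* Theorem 2 requires neither strict feasibility nor a normalization of the rewards. Given the Lagrange multiplier and the laws of the horizon and the environment, each agent constructs its reports and responses from its own model alone.

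## VI. A Two-Agent Lower Bound

Our examples consist of a *leader*, which makes no decisions, and a *follower*. The leader descends at random through a hierarchy of labels. The follower descends through the same hierarchy by choice, and the team does best when both end at the same label. We design the hierarchy so that an early mismatch can rarely be repaired.

**Lemma 3 (Nested labels).** *Let $b\ge8$ be a power of two. There are sets $\Omega_0,\Omega_1,\dots$ with $|\Omega_r|=2^{b_r}$, where $b_0=b$ and $b_r\ge\exp^{(r)}(b/4)$, and numbers $\kappa_r$ with $\sum_r\kappa_r<1/4$, such that the following holds. Every element of $\Omega_{r+1}$ is a nonempty subset of $\Omega_r$, and $|\Lambda\cap\Lambda'|\le\kappa_r|\Lambda|$ for distinct $\Lambda,\Lambda'\in\Omega_{r+1}$.*

### A. The Descent

Fix $\tau\ge2$ and let $r=\tau-2$. All states are public and record the time, up to $\tau$. The specification is $\mathbf G\,\mathit{safe}_1\wedge\mathbf G\,\mathit{safe}_2$.

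At time $t\le r$, the leader's state is a label $\Lambda_t\in\Omega_{r-t}$. The label $\Lambda_0$ is uniform on $\Omega_r$, and $\Lambda_{t+1}$ is uniform on $\Lambda_t$.

The follower starts in a fixed state. It selects any $\Lambda'_0\in\Omega_r$ at time $0$, and any $\Lambda'_t\in\Lambda'_{t-1}$ at times $1\le t\le r$. Its state stores its latest selection, and an illegal action has the effect of a fixed legal one.

Both agents are safe before time $\tau$, and all states are frozen after time $\tau$. Rewards are zero except possibly at time $\tau$. We complete the system in one of two ways.

### B. Ending Without an Environment

Identify $\Omega_0$ with $\{j/(2^b+1):1\le j\le2^b\}$, and write $\theta=\Lambda_r$ and $x=\Lambda'_r$. At time $r+1$, the leader moves to $(\theta,\text{high})$ with probability $1-\theta$ and to $(\theta,\text{low})$ otherwise. At time $\tau$, it is safe with probability $(1+\theta)/2$ after "high" and $\theta/2$ after "low".

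At time $r+1$, the follower decides whether to pay. At time $\tau$, it is safe exactly when it has paid, and it receives the reward

$$-\tfrac12(1-x)^2-x\cdot\mathbb 1[\text{paid}].$$

### C. Ending With an Environment

Identify $\Omega_0$ with $2^b$ distinct nonzero vectors in $\mathbb F_2^{b+1}$. The environment equals the zero vector before time $\tau$, and $E_\tau$ is uniform on $\mathbb F_2^{b+1}$. An agent is safe at time $\tau$ exactly when its final label has inner product 1 with $E_\tau$. There are no rewards.

**Theorem 3 (Lower bound).** *Let $\tau\ge2$ and let $b\ge8$ be a power of two. Suppose that either*

*(i) $\epsilon\le2^{-2b-4}\,\mathbb P[T\ge\tau]$, or*

*(ii) $s\ge2^{b+1}$ and $\epsilon\le\mathbb P[T\ge\tau]/32$.*

*Then $D(T,s,\epsilon)\ge b_{\tau-2}\ge\exp^{(\tau-2)}(b/4)$. The bound holds already for two agents without private states, and even if only the first broadcast $Z_0$ is restricted.*

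For example, with $T=\tau$, $s=1$ and $\epsilon=2^{-20}$, Theorems 1 and 3 give

$$\mathrm{tow}(\tau-1)\le D\le\mathrm{tow}(\tau+7).$$

*Remark 4.* The leader's initial state has exactly $b_{\tau-2}$ bits, so not one bit of it can be saved. Yet the conditional probability that the leader will be safe at time $\tau$ equals $1/2$ throughout the descent. Announcing that probability would convey nothing.

## VII. Conclusions

We determined, up to an additive constant in the height of a tower, how much common information a decoupled team needs under a joint $\mathrm{LTL}_f$ constraint with a constant horizon and small error. We also obtained the asymptotic height for geometric horizons. For such teams, the reduction of private information in [1] has a counterpart for common information that is independent of the size of the team. Any such reduction that is also independent of the agents' models costs one exponential per time step. Our examples have very large state spaces and do not exclude good bounds in terms of model size. We have not treated horizons that are stopping times.

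## Appendix A: Proof of Theorem 1

We use Theorems 2 and 3, together with $\log^*(2^x)=1+\log^*x$ for $x\ge1$.

(a) Let $y=s/\epsilon\ge2^{20}$. Apply Theorem 2 with $m=1$ and $n=\lceil18y\rceil$. Since $n^{30}\le2^y$, we get $\log^*D\le\tau+2+\log^*y$.

For the lower bound, let $b\ge8$ be the largest power of two that satisfies (i) or (ii) of Theorem 3. It exists because $b=8$ satisfies (i). Put $a=b/4\ge2$. Since $2b$ satisfies neither condition, we have $1/\epsilon<2^{4b+4}$ and $s<2^{2b+1}$. Hence $y\le2^{32a}\le\exp^{(4)}(a)$, and

$$\log^*D\ge\tau-2+\log^*a\ge\tau-6+\log^*y .$$

(b) For the lower bound, apply Theorem 3(i) with $b=8$ and the largest $\tau$ such that $\gamma^\tau\ge2^{20}\epsilon$. For the upper bound, apply Theorem 2 with the least $\tau$ such that $\gamma^{\tau+1}\le\epsilon/2$. Here $m=\tau+1$, so we may take $n=O(1/\epsilon)$. Both values of $\tau$ equal $\log(1/\epsilon)/\log(1/\gamma)+O(1)$. ∎

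## Appendix B: Proof of Lemma 1

Let $u^*$ maximize $G$. Since $G^*\ge0$, we have $\sum_ic_i(u^*_i)\le1$. We transform $u^*$ into a profile of responses in three steps.

*Step 1: Coordinates that are almost always set.* Let

$$W=\Big\{j\in[n]:\sum_i\mathbb P[j\in B_i(u^*_i)]\ge n\Big\}.$$

Define $G_W$ as $G$, but with $W$ added to the union. Since $\Phi$ is non-increasing, $G_W\le G$ for every profile. By independence, the union under $u^*$ misses some element of $W$ with probability at most $ne^{-n}\le1/n$. Hence $G_W(u^*)\ge G^*-1/n$. A union bound over the coordinates outside $W$ gives

$$\sum_iw_i\le\sum_iy_i(u^*_i)\le1+n^2\le2n^2.\tag{4}$$

*Step 2: Inadmissible options.* Replace each inadmissible $u^*_i$, one at a time, by a minimizer of $y_i$. Deleting the old set and the old cost cannot decrease $G_W$. Inserting the new ones decreases it by at most $w_i<y_i(u^*_i)/(2n^3)$. By (4), the total loss is at most $1/n$.

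Put $p_i=2n^3w_i$. Every admissible option satisfies $\mathbb P[B_i(u)\not\subseteq W]\le p_i$, and $L:=\sum_ip_i\le4n^5$.

*Step 3: Buckets.* Fix $h$ and process $\beta=1,\dots,H$ in order. Let $I$ be the set of agents in bucket $\beta$. Let $A$ be the random union of the sets of all agents outside $I$ under the current profile, and define

$$f(B)=\mathbb E\,\Phi(W\cup A\cup B),\qquad\hat f(B)=\frac1k\sum_{l=1}^k\Phi(W\cup A_{\beta,l}\cup B).$$

Let $\rho=1/(16n^6)$, so that $k\rho^2=n$. If the $A_{\beta,l}$ are independent copies of $A$, then $\max_B|f(B)-\hat f(B)|>\rho$ has probability at most $2^{n+1}e^{-2n}<1$. Fix sets $A_{\beta,l}$ for which this maximum is at most $\rho$.

For any admissible options of the agents in $I$, we claim that

$$\Big|\mathbb Ef\Big(\bigcup_{i\in I}B_i\Big)-f(\emptyset)-\sum_{i\in I}\mathbb E\big[f(B_i)-f(\emptyset)\big]\Big|\le3\sum_{\{i,j\}\subseteq I}p_ip_j,\tag{5}$$

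where the last sum is over pairs of distinct agents. To see this, let $\nu$ be the number of sets $B_i$, $i\in I$, that are not contained in $W$. Sets contained in $W$ do not affect $f$, so the expression inside the expectations vanishes when $\nu\le1$. Otherwise, its magnitude is at most $\nu+1\le3\binom\nu2$. Taking expectations and using independence gives (5).

Define the score $\xi_i(u)=-c_i(u)+\mathbb E[f(B_i(u))-f(\emptyset)]$. The bracket vanishes when $B_i(u)\subseteq W$, and the same holds with $\hat f$ in place of $f$. Replacing $f$ by $\hat f$ therefore changes the score of an admissible option by at most $2\rho p_i$. The response (2) maximizes this modified score, so its true score is at least that of the current option minus $4\rho p_i$.

Now switch all agents in $I$ to their responses. Applying (5) before and after the switch shows that $G_W$ decreases by at most

$$4\rho\sum_{i\in I}p_i+6\sum_{\{i,j\}\subseteq I}p_ip_j .$$

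After all buckets are processed, the profile is $u(z,h)$ for the instruction $z$ just constructed. Two given agents share a bucket with probability $1/H$. The expected total loss in this step is thus at most $4\rho L+3L^2/H\le2/n$. Adding the three losses and using $G\ge G_W$ proves the lemma. ∎

## Appendix C: Proof of Lemma 2

A report has $K\ell(n+1)\le2^{n^{29}}/n$ bits. Each $\hat G(z)$ is at most 1 and is non-increasing in $Z$, which gives the stated properties of $\Psi$.

Condition on $h$. Let $G_z=G(u(z,h))$, let $c_z$ be the total cost of this profile, and let $\bar G_z$ be the mean of $\hat G(z)$. We have

$$1-e^{-\sigma c_z}\le\mathbb P[\bar c_{z,l}=1]\le\sigma c_z .$$

Using $1-e^{-x}\ge x-x^2/2$ and $2\sigma=1/(2n)$, we obtain

$$\bar G_z\ge G_z,\qquad\bar G_z\le\begin{cases}G_z+\frac1{2n}&\text{if }c_z\le2,\\[2pt]-1+\frac1{2n}&\text{if }c_z>2.\end{cases}\tag{6}$$

Call $z$ *bad* if $|\hat G(z)-\bar G_z|>1/(2n)$. The summands of $\hat G(z)$ lie in an interval of length at most $8n$. Hence $z$ is bad with probability at most $\eta=2e^{-\ell/(128n^4)}=2e^{-n^{29}}$.

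If no instruction is bad, then $\Psi\ge\max_zG_z-1/(2n)$. In every case, $\Psi\ge0\ge\max_zG_z-1$. Since $K\eta\le1/n$, averaging over $h$ and applying Lemma 1 gives the first inequality in (3).

For the second inequality, we bound $\Psi-G(\hat u)$ in three cases.

(i) If $\Psi=0$, the profile $\hat u$ has cost zero, so $\Psi-G(\hat u)\le0$.

(ii) If $\Psi>0$ and the selected $z$ is not bad, then $\bar G_z>-1/(2n)$. By (6), $c_z\le2$ and $\Psi=\hat G(z)\le G_z+1/n$.

(iii) If $\Psi>0$ and the selected $z$ is bad, then $\Psi-G_z\le1+c_z$. Since $\hat G(z)>0$, some bit $\bar c_{z,l}$ is zero. For a given $z$, this case therefore has probability at most

$$\min\{\eta,\ \ell e^{-\sigma c_z}\}\le\sqrt{\eta\ell}\,e^{-\sigma c_z/2}.$$

Finally, $(1+c)e^{-\sigma c/2}\le2/\sigma=8n$ for every $c\ge0$. Summing over $z$ gives

$$\mathbb E[\Psi-G(\hat u)]\le\frac1n+8nK\sqrt{\eta\ell}\le\frac2n.\qquad∎$$

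## Appendix D: Proof of Theorem 2

Because $T$ is exogenous, we may let the system run forever and weight the reward at time $t$ by $\mathbb P[T\ge t]$. We first fix $\lambda\ge0$ and approximately maximize $\lambda\mathcal R+\mathbb P_\varphi$.

*Step 1: Nonnegative costs and failure flags.* Let $v^i_t(e,y)$ be the optimal weighted reward-to-go of agent $i$ acting alone and ignoring the specification. Define

$$\Delta^i_t(e,y,u)=v^i_t(e,y)-\mathbb P[T\ge t]\,r^i_t(e,y,u)-\mathbb E\big[v^i_{t+1}(E_{t+1},Y^i_{t+1})\mid e,y,u\big].$$

By the Bellman equation, $\Delta^i_t\ge0$, with equality for some action that we call *greedy*. Since $\mathbb E[T]<\infty$, we have $v^i_t\to0$ uniformly. Telescoping gives, for every team policy $\pi$,

$$\mathcal R(\pi)=\mathcal R^{\max}-\mathbb E_\pi\sum_{t\ge0}\sum_i\Delta^i_t,\qquad\mathcal R^{\max}=\sum_i\mathbb E\,v^i_0(E_0,Y^i_0).$$

Let $F^i$ be the set of times $t\le\tau$ with $\mathbb P[T=t]>0$ at which the run through time $t$ violates $\varphi^i$. We regard $F^i$ as a subset of $[m]$. Define

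$$\Phi_{\rm end}(F)=\sum_{t\le\tau,\ t\notin F}\mathbb P[T=t],\qquad J(\pi)=\mathbb E_\pi\Big[\Phi_{\rm end}\Big(\bigcup_iF^i\Big)-\lambda\sum_{t\le\tau}\sum_i\Delta^i_t\Big].$$

The function $\Phi_{\rm end}$ is non-increasing. Its expectation is the probability that $T\le\tau$ and $\varphi$ holds. Therefore,

$$\lambda\mathcal R(\pi)+\mathbb P_\varphi(\pi)\le\lambda\mathcal R^{\max}+J(\pi)+\epsilon/2\quad\text{for every }\pi,\tag{7}$$

$$\lambda\mathcal R(\pi)+\mathbb P_\varphi(\pi)\ge\lambda\mathcal R^{\max}+J(\pi)\quad\text{if }\pi\text{ is greedy after time }\tau.\tag{8}$$

*Step 2: The coordinator's problem is decoupled.* Following [3], a *prescription* $\Gamma^i_t$ maps private histories $S^{\mathrm{loc},i}_{0:t}$ to actions. A pure team policy is a rule that selects prescriptions from the common information. Let

$$X^i_t=(E_{0:t},S^i_{0:t},U^i_{0:t-1},\Gamma^i_{0:t-1}),\qquad X_t=(X^1_t,\dots,X^N_t).$$

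Suppose that prescriptions are selected from $X_t$ and independent randomness. Given $X_t$, the joint probability of the private histories is proportional to a product of $N$ factors. The $i$th factor consists of agent $i$'s initial law, its transition probabilities, and the indicators that its prescriptions produce its observed actions. The private histories are thus conditionally independent, and the law of the $i$th depends only on $X^i_t$. This has three consequences.

- Given $(X_t,\Gamma_t)$, the mean of $\lambda\Delta^i_t$ is a function $c^i_t(X^i_t,\Gamma^i_t)\ge0$, which vanishes for the greedy prescription.
- Given $(X_t,\Gamma_t)$, the pairs $(U^i_t,S^i_{t+1})$ and $E_{t+1}$ are independent. The law of the $i$th pair depends only on $(X^i_t,\Gamma^i_t)$.
- Given $X_{\tau+1}$, the sets $F^i$ are independent, and the law of $F^i$ depends only on $X^i_{\tau+1}$.

Conditional laws on null histories are defined arbitrarily. Maximizing $J$ is now a finite Markov decision problem with state $X_t$. Let $V_t$ be its value function.

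*Step 3: Backward induction.* Set $n_\tau=n$ and $n_{t-1}=2^{n_t^{29}}$. For each $t$, we construct independent random reports $Z^i_t\subseteq[d_t]$, whose laws depend only on $X^i_t$. We also construct non-increasing functions $\Psi_{t,e}$ with values in $[0,1]$, one for each environment state $e$. We maintain $sd_t\le n_{t-1}$ and write

$$\tilde V_t(X_t)=\mathbb E\Big[\Psi_{t,E_t}\Big(\bigcup_iZ^i_t\Big)\,\Big|\,X_t\Big].$$

At time $\tau+1$, take $d_{\tau+1}=m$ and $\Psi_{\tau+1,e}=\Phi_{\rm end}$, and give $Z^i_{\tau+1}$ the conditional law of $F^i$. Then $\tilde V_{\tau+1}=V_{\tau+1}$.

At time $t\le\tau$ with $E_t=e$, we form a one-step problem of width $n_t$. The options of agent $i$ are its prescriptions, with costs $c^i_t$. To generate the random set of an option, the agent first simulates $(U^i_t,S^i_{t+1})$. For each possible next environment state $e'$, it then draws the report it would send at time $t+1$ and places it in a block indexed by $e'$. The $s$ blocks fit in $n_t$ bits. Let

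$$\Phi(B)=\sum_{e'}\mathbb P[E_{t+1}=e'\mid E_t=e]\ \Psi_{t+1,e'}(\text{block }e'\text{ of }B).$$

This function is non-increasing with values in $[0,1]$. By Step 2,

$$G(\Gamma_t)=-\sum_ic^i_t(X^i_t,\Gamma^i_t)+\mathbb E[\tilde V_{t+1}(X_{t+1})\mid X_t,\Gamma_t].$$

Algorithm 1, run with fresh randomness, defines the reports $Z^i_t$, the function $\Psi_{t,e}$, and the prescriptions played at time $t$. Since $s\le n_t$, Lemma 2 gives $sd_t\le n_{t-1}$.

Let $\hat\pi$ be the randomized policy that acts in this way through time $\tau$ and is greedy afterward. The first inequality in (3) gives $\tilde V_0\ge V_0-6\sum_{t=0}^\tau1/n_t$ by backward induction. Summing the second inequality along the run gives $J(\hat\pi)\ge\mathbb E\tilde V_0-2\sum_{t=0}^\tau1/n_t$. Since $n_{t-1}\ge9n_t$, we conclude that

$$J(\hat\pi)\ge\max_\pi J(\pi)-9/n\ge\max_\pi J(\pi)-\epsilon/2.\tag{9}$$

Moreover, $n_{t-1}^{30}\le2^{n_t^{30}}$. Every report therefore has length at most $n_{-1}\le\exp^{(\tau+1)}(n^{30})$.

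The bucket and report for each triple $(i,t,x^i)$ can be drawn before the run. Once they are fixed, $X^i_t$ is a function of $(E_{0:t},S^i_{0:t},U^i_{0:t-1},Z_{0:t-1})$, by induction on $t$. Hence $\hat\pi$ is a finite mixture of pure OR policies, and one of them, say $\pi_\lambda$, satisfies (9). By (7) and (8),

$$\lambda\mathcal R(\pi_\lambda)+\mathbb P_\varphi(\pi_\lambda)\ge\sup_\pi\big[\lambda\mathcal R(\pi)+\mathbb P_\varphi(\pi)\big]-\epsilon\ge\lambda\mathcal R^*+1-\delta-\epsilon.\tag{10}$$

*Step 4: Mixing.* Consider the OR policies of the stated length that are greedy after time $\tau$. They yield finitely many pairs $(\mathcal R,\mathbb P_\varphi)$, whose convex hull is a polygon. Suppose that it misses the quadrant $[\mathcal R^*,\infty)\times[1-\delta-\epsilon,\infty)$. Then a linear functional with nonnegative coefficients strictly separates the two sets.

If the coefficient of $\mathbb P_\varphi$ is positive, this contradicts (10). If it is zero, this contradicts the fact that the always-greedy policy earns $\mathcal R^{\max}\ge\mathcal R^*$. So the polygon meets the quadrant. Increasing the reward coordinate of a common point until it reaches the boundary of the polygon gives a mixture of at most two vertices. ∎

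## Appendix E: Proof of Lemma 3

Let $\Omega_0$ be any set of size $2^b$. Given $\Omega_r$, with $b_r\ge8$ a power of two, put $q=2^{b_r/2}$ and identify $\Omega_r$ with $\mathbb F_q\times\mathbb F_q$. Let $\Omega_{r+1}$ consist of the graphs of all polynomials over $\mathbb F_q$ of degree less than $\sqrt q$. There are $q^{\sqrt q}$ such graphs, so

$$b_{r+1}=(b_r/2)\,2^{b_r/4}.$$

This is again a power of two, and $b_{r+1}/4\ge2^{b_r/4}$. The growth bound follows.

Each graph has $q$ points, and two distinct graphs share at most $\sqrt q-1$ points. We may thus take $\kappa_r=(\sqrt q-1)/q$. These numbers are largest when $b=8$, in which case $b_1=16$ and $b_2=128$. Hence

$$\sum_r\kappa_r\le\frac3{16}+\frac{15}{256}+2^{-31}<\frac14.\qquad∎$$

## Appendix F: Proof of Theorem 3

Use the ending of Section VI-B in case (i) and that of Section VI-C in case (ii). Both systems satisfy Assumption 1. Define the *payoff* as the reward at time $\tau$ plus the indicator that both agents are safe at time $\tau$. For every policy,

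$$\mathcal R+\mathbb P_\varphi=\mathbb P[T<\tau]+\mathbb P[T\ge\tau]\cdot\mathbb E[\text{payoff}].\tag{11}$$

*Step 1: A final mismatch is costly.* Fix a pure policy and condition on the history through the follower's selection at time $r$.

In the first ending, the leader's last two moves can be generated as follows. Draw $\Theta$ uniformly from $[0,1]$, show "high" if $\Theta>\theta$, and make the leader safe with probability $\Theta$. Paying exactly when $\Theta>a$ gives the expected payoff

$$\int_a^1(\vartheta-x)\,d\vartheta-\tfrac12(1-x)^2=-\tfrac12(a-x)^2 .$$

Paying always, only after "high", and never correspond to $a=0$, $\theta$ and $1$. The remaining rule, paying only after "low", is no better. Indeed, if paying after "low" is profitable then so is paying after "high", and otherwise never paying is at least as good. The best expected payoff is therefore $0$ if $x=\theta$, and at most $-g$ if $x\ne\theta$, where

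$$g=\frac1{2(2^b+1)^2}.$$

In the second ending, the expected payoff is $1/2$ for equal labels. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so it is $1/4$ for distinct labels. Here we set $g=1/4$.

In both cases, the hypothesis of the theorem implies

$$2\epsilon<\tfrac38\,g\,\mathbb P[T\ge\tau].\tag{12}$$

*Step 2: The instance.* Let $\pi^\circ$ be the policy in which the follower selects $\Lambda'_t=\Lambda_t$ for all $t\le r$ and then maximizes the expected payoff. Set $1-\delta=\mathbb P_\varphi(\pi^\circ)$. Then (P1) is feasible and $\mathcal R^*\ge\mathcal R(\pi^\circ)$.

*Step 3: A short first broadcast causes a mismatch.* Consider a pure policy in which $Z_0$ has at most $b_r-1$ bits. The follower's initial state and $E_0$ are deterministic, so $\Lambda'_0$ takes at most $|\Omega_r|/2$ values. Hence $\mathbb P[\Lambda'_0\ne\Lambda_0]\ge1/2$.

Suppose that $\Lambda'_t\ne\Lambda_t$ for some $t<r$. A match at time $t+1$ requires $\Lambda_{t+1}\in\Lambda_t\cap\Lambda'_t$. By Lemma 3, this has conditional probability at most $\kappa_{r-t-1}$, whatever the follower is told. Therefore,

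$$\mathbb P[\Lambda'_r\ne\Lambda_r]\ge\frac12\Big(1-\sum_j\kappa_j\Big)\ge\frac38 .$$

Combining this with (11), (12) and Steps 1 and 2 gives

$$\mathcal R+\mathbb P_\varphi\le\mathcal R^*+1-\delta-\tfrac38\,g\,\mathbb P[T\ge\tau]<\mathcal R^*+1-\delta-2\epsilon .$$

By linearity, the same bound holds for every mixture of such policies, so none satisfies (1). Thus $D(T,s,\epsilon)\ge b_r=b_{\tau-2}$. ∎
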